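# Information bounds and efficient estimation for functional principal components of discretely observed data

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ centered periodic random curves, each at $N$ uniformly distributed points with noise variance $\sigma^2\ge0$. The covariance operator is comparable to the Fourier multiplier $|k|^{-a}$, $a>1$. Its eigenfunctions are unknown and satisfy eigengap and boundedness conditions. For Gaussian data and $N\ge a+4$, we determine the order of the semiparametric information bound for the $j$th eigenvalue, uniformly in $j$, $N$ and $\sigma$. It has the same order as for complete curves if and only if $N\gtrsim j+\sigma^2j^a$, whereas the usual pooled estimator needs $N\gtrsim j^a$ even without noise. For $\sigma=0$ and $j>N$, the bound is inflated by $(j/N)^\omega$, where $\omega$ is $a+1$ plus the distance from $a$ to the nearest odd integer, with a logarithmic correction for integer $a$. A new estimator, which uses $a$ and $\sigma$, attains this order under a growth condition on $j$. For fixed $\sigma>0$ and under the same growth condition, we attain the bound exactly, both for fixed $N\ge2$ and for $N\to\infty$. For $\sigma=0$ and $a>4$, we also obtain the minimax rate for eigenfunctions, for indices up to a logarithmic factor below the consistency threshold.

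**Keywords:** Kriging; phase transition; random design; semiparametric efficiency.

## 1 Introduction

Principal components are the standard means of reducing and regularizing functional data (Hsing and Eubank, 2015). In practice each of the $n$ curves is recorded at only $N$ points, often with error. Many procedures use more components as $n$ grows (Hall and Horowitz, 2007), so one needs to know how much information such records carry about a component of high index.

Two strategies are in common use. Pre-smoothing reconstructs each curve and then treats it as complete (Zhang and Chen, 2007). Its bias does not average out over subjects. Pooling smooths the cross-products of all subjects together (Yao et al., 2005). Its theory for the covariance and for fixed indices is due to Hall et al. (2006), Li and Hsing (2010) and Zhang and Wang (2016). Paul and Peng (2009) studied a likelihood method in a reduced rank model.

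Zhou et al. (2022) extended the theory of pooling to diverging indices $j$, with eigenvalues $\lambda_j\asymp j^{-a}$. Their Theorem 6 gives a normal limit for the $j$th eigenvalue. Its variance can be written as $V_j^{\rm pool}/n$, where
$$
V_j^{\rm pool}=\operatorname{Var}(\xi_j^2)+\frac{4\,\mathbb E(\xi_j^2\gamma)}{N}+\frac{2\,\mathbb E\gamma^2}{N(N-1)},\qquad \gamma=\sigma^2+\|X\phi_j\|^2-\xi_j^2, \tag{1}
$$
and $\xi_j$ is the score of the curve $X$ on the eigenfunction $\phi_j$. Through $\|X\phi_j\|^2$, the curve itself acts as noise, much as in spectral estimation from Poisson samples (Masry, 1978). This term places the transition to the dense regime at $N\asymp j^a$, however accurate the measurements are. We ask whether it belongs to the problem or to the estimator.

Yan and Yao (2026) have since found minimax rates for eigenfunctions with diverging indices at a fixed noise level, again with a transition at $N\asymp j^a$. Chang and Hu (2026) give minimax rates for leading eigenvalues, and Cai et al. (2026) give joint Gaussian approximations for eigencomponents. Bourarach et al. (2026) and Holzmann and Wilk (2026) treat observations on a grid. To our knowledge, neither the information bound under random design nor its dependence on the noise level has been identified.

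Under the assumptions of Section 2, we make three contributions.

1. For Gaussian data and $N\ge a+4$, we find the order of the information bound for all $j$ and $\sigma$. The transition lies at $N\asymp j+\sigma^2j^a$. Pooling can lose a factor $N^{2a-2}$ in variance. Without noise and with $j>N$, the information comes from clusters of design points, and its exponent is a staircase function of $a$.
2. We attain this order, under a growth condition on $j$, by pooling exactly debiased pre-smoothers. For fixed $\sigma>0$ and $N\to\infty$, this replaces $\gamma$ by $\sigma^2$ in (1), which is efficient for Gaussian data. For fixed $N$ and $\sigma>0$, a one-step correction is efficient.
3. For $\sigma=0$, $a>4$ and $N\ge a+4$, we obtain the minimax rate for eigenfunctions over nearly the whole range of estimable indices. The complete-data rate $j^2/n$ then requires only $N\gtrsim j$.

Several ingredients have precedents. Our pre-smoother is the conditional expectation predictor of Yao et al. (2005) under a working covariance. Lemma 1 uses function approximations as control variates, as in Oates et al. (2017) and Krieg (2019). Divided differences at irregular points appear in Loh (2015), and clustered nodes in Batenkov et al. (2020). Lemma 4 is a form of the weighted perturbation bounds of Wahl (2019) and Jirak and Wahl (2023). The one-step construction follows Schick (1986); see Wang et al. (2005) for efficiency in longitudinal regression.

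Section 2 gives the model and the estimator. Section 3 treats the information bound, Section 4 eigenvalues and Section 5 eigenfunctions. The theorems are proved in Sections 6 and 7, and the lemmas in the Appendix.

We write $\|\cdot\|$ for the $L^2$ or operator norm, $|\cdot|$ for the Euclidean norm and $\preceq$ for the order of quadratic forms. Constants in $\lesssim$ and $\asymp$ depend only on $a$ and $M$ below, unless stated otherwise. The law of the data, $N$, $j$ and $\sigma$ may all depend on $n$, so the asymptotic statements are uniform over the assumptions.

## 2 Eigencomponent estimation for discretely observed data

Let $X$ be a centered, measurable, mean-square continuous process on the circle $\mathbb T=\mathbb R/\mathbb Z$. Its covariance is $C=\sum_k\lambda_k\phi_k\otimes\phi_k$, with $\lambda_1\ge\lambda_2\ge\cdots$. We observe
$$
(T_{il},Y_{il}),\qquad Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad i\le n,\ l\le N .
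$$
The $X_i$ are copies of $X$, the $T_{il}$ are uniform, and the errors are identically distributed with mean zero and variance $\sigma^2\in[0,M]$. All these variables are independent.

Put $e_k(t)=e^{2\pi ikt}$, $\bar k=\max(1,|k|)$ and $c_k=\bar k^{-a}$, where $a>1$. Let $f_k$ be the Fourier coefficients of $f$, and define
$$
C_0(s,t)=\sum_{k\in\mathbb Z}c_ke_k(s-t),\qquad \|f\|_a^2=\sum_k|f_k|^2/c_k .
$$
The following assumptions, with $M\ge3$, hold throughout.

**A.1** $M^{-1}C_0\preceq C\preceq MC_0$.

**A.2** $|\lambda_k-\lambda_j|\ge M^{-1}|k^{-a}-j^{-a}|$ for all $k$, where $j$ is the index of interest.

**A.3** $\mathbb E\langle X,f\rangle^4\le M(\mathbb E\langle X,f\rangle^2)^2$ for all real $f\in L^2$.

For lower bounds and efficiency we add:

**G.1** The process and the errors are Gaussian, $\|\phi_j\|_\infty\vee\|\phi_{j+1}\|_\infty\le M$, and $\lambda_j-\lambda_{j+1}\le Mj^{-a-1}$.

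Assumption (A.1) takes the place of the derivative bounds on eigenfunctions in Zhou et al. (2022). It implies $\lambda_k\asymp k^{-a}$ and $\|\phi_k\|_a^2\lesssim k^a$, and it does not require stationarity. For example, (A.1), (A.2) and the bounds in (G.1) hold for $\lambda_k=k^{-a}$ and the trigonometric basis, also after a smooth time change $\phi\mapsto\sqrt{h'}\,\phi\circ h$. By mean-square continuity, (A.1) and (A.3) extend to linear functionals that include point evaluations.

For a vector $T$ of design points, let $f_T$ and $H_T$ be the vector and matrix of values of a function $f$ and a kernel $H$. Given $m$ observations $(T,Y)$ of one curve and a cutoff $K$, set
$$
\Sigma_0=(C_0)_T+\sigma^2\mathrm{Id},\qquad J_m(k)=\mathbb E\{(e_k)_T^*\Sigma_0^{-1}(e_k)_T\},\qquad
\hat X=\sum_{|k|\le K}\frac{(e_k)_T^*\Sigma_0^{-1}Y}{J_m(k)}\,e_k .
$$
This is the kriging predictor under $C_0$, with each frequency divided by its average shrinkage $c_kJ_m(k)$. We show below that $\mathbb E(\hat X\mid X)=\Pi X$, where $\Pi$ projects onto the frequencies $|k|\le K$.

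Divide the observations of each curve, by their labels, into $G\ge2$ blocks of size $m=\lfloor N/G\rfloor$, and discard the remainder. With $\hat X_{ib}$ computed from block $b$ of curve $i$, let
$$
\hat C=\frac1{nG(G-1)}\sum_{i=1}^n\sum_{b\ne b'}\hat X_{ib}\otimes\hat X_{ib'} . \tag{2}
$$
Let $(\hat\lambda_j,\hat\phi_j)$ be its $j$th eigenpair, with $\langle\hat\phi_j,\phi_j\rangle\ge0$. For $m=1$, (2) is the ordinary pooled estimator with a Fourier smoother. Larger blocks use the correlation between neighboring measurements.

## 3 The information bound

Call $H$ admissible if it is a finite sum of kernels $\pm f\otimes f$ with $f$ real and $\|f\|_a<\infty$. Then $C+tH$ is a covariance for small $t$. Write $\Sigma=C_T+\sigma^2\mathrm{Id}$ and $\Omega=\Sigma^{-1}$ for one curve. The Gaussian Fisher information in direction $H$ and the semiparametric bound for $\lambda_j$ are
$$
I(H)=\tfrac12\mathbb E\operatorname{tr}(\Omega H_T\Omega H_T),\qquad V_j=\sup_{H\ne0}\frac{\langle H\phi_j,\phi_j\rangle^2}{I(H)} .
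$$
For complete curves the corresponding bound is $2\lambda_j^2$.

Let $L=\lceil a/2\rceil$, so that $2L+2\le a+4$. Define
$$
v(r)=\int_0^1x^{a-2}\prod_{p=1}^L\min(1,r_p/x)^2\,dx,\qquad
\nu_N(j)=\left\{\int_{[0,1]^L}\frac{dr}{\sigma^2/N+N^{-a}v(r\vee \frac Nj)}\right\}^{-1},
$$
where the maximum is taken in each coordinate. The quantity $\nu_N(j)$ is the effective noise level at frequency $j$. The $r_p$ represent the distances from a design point to its neighbors, in units of $1/N$. Put
$$
\tau_j=j^{-a}+\nu_N(j),\qquad \delta_n=j^a\tau_j/\sqrt n .
$$

**Theorem 1.** Assume (G.1).

(a) If $N\ge2L+2$, then $V_j\asymp\tau_j^2$.

(b) If
$$
N^{-a}=o(j^{-a}+\sigma^2/N), \tag{3}
$$
then $V_j=\{2+o(1)\}(\lambda_j+\sigma^2/N)^2$.

Condition (3) holds when $N/j\to\infty$. It also holds, for any $j$, when $\sigma>0$ is fixed and $N\to\infty$.

**Corollary 1.** Assume (G.1) and $N\ge2L+2$.

(a) The ratio $V_j/(2\lambda_j^2)$ is bounded if and only if $N\gtrsim j+\sigma^2j^a$. It tends to one if $N/(j+\sigma^2j^a)\to\infty$.

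(b) If $\sigma=0$ and $j\ge N$, then
$$
\frac{V_j}{\lambda_j^2}\asymp(j^a\tau_j)^2\asymp\Big(\frac jN\Big)^{\omega}\Big(\log\frac{ej}N\Big)^{2\iota},\qquad \omega=a+1+\operatorname{dist}(a,2\mathbb Z+1).
$$
Here $\iota=1$ for odd integers $a$, $\iota=-1$ for even integers $a$, and $\iota=0$ otherwise.

Thus $\omega=2a$ on $(1,2]$, $\omega=4$ on $[2,3]$, $\omega=2a-2$ on $[3,4]$, $\omega=6$ on $[4,5]$, and so on.

For comparison, (1) gives $V_j^{\rm pool}\asymp(j^{-a}+1/N)^2$ as $j\to\infty$, for every $\sigma$. When $\sigma=0$ and $j\asymp N$, this exceeds $V_j$ by a factor of order $N^{2a-2}$. When $\sigma>0$ is fixed, $N\to\infty$ and $N\lambda_j\to0$, the ratio is asymptotic to $\mathbb E(1+\|X\phi_j\|^2/\sigma^2)^2$.

Since $j$ may diverge, we also give a finite-sample lower bound. Let $\mathcal U$ consist of the Gaussian models with
$$
(1-c_0/j)C\preceq C'\preceq(1+c_0/j)C .
$$
Here $c_0=c_0(a,M)\le1/2$ is small enough that (A.1) and (A.2) hold on $\mathcal U$ with $2M$ in place of $M$.

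**Theorem 2.** Assume (G.1) and $N\ge2L+2$. There is $c=c(a,M)>0$ such that, for all $n$ and all estimators $\tilde\lambda$ and $\tilde\phi$,
$$
\sup_{\mathcal U}\mathbb P\big\{j^a|\tilde\lambda-\lambda_j(C')|\ge c\min(\delta_n,1/j)\big\}\ge\tfrac14,
$$
$$
\sup_{\mathcal U}\mathbb P\big\{\min_\pm\|\tilde\phi\pm\phi_j(C')\|\ge c\min(j\delta_n,1)\big\}\ge\tfrac14 .
$$

## 4 Asymptotic normality and efficiency of eigenvalues

We consider two block schemes and one growth condition.

**S.1** $G=2$ and $N\ge2L+2$.

**S.2** Condition (3) holds, $G\to\infty$, $G=o(N)$ and $G^{a-1}N^{-a}=o(\tau_j)$.

**M.1** $j^{a/(a-1)}\delta_n\to0$, $K\delta_n\to0$ and $(j/K)^a=o(\delta_n)$.

Under (3), any sufficiently slowly diverging $G$ satisfies (S.2). The first condition in (M.1) guarantees that a suitable $K$ exists.

**Theorem 3.** Assume (M.1).

(a) Under (S.1) or (S.2),
$$
\hat\lambda_j-\lambda_j=\frac1n\sum_{i=1}^n\psi_i+o_p(\tau_j/\sqrt n),
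$$
where the $\psi_i$ are independent, identically distributed and centered, with $\mathbb E\psi_i^2\lesssim\tau_j^2$. In particular, $\hat\lambda_j/\lambda_j-1=O_p(\delta_n)$.

(b) Under (S.2),
$$
\mathbb E\psi_i^2=\operatorname{Var}(\xi_j^2)+\frac{4\lambda_j\sigma^2}{N}+\frac{2\sigma^4}{N^2}+o(\tau_j^2).
$$

(c) Under (S.2) and (G.1), $\sqrt{n/V_j}\,(\hat\lambda_j-\lambda_j)\to Z\sim\mathcal N(0,1)$ in distribution. This limit is optimal in the following sense. Let $\mathbb E_u$ refer to the covariance $C_u=C+u\sqrt{V_j/n}\,\phi_j\otimes\phi_j$. For any estimators $\tilde\lambda$ and any continuous nondecreasing loss $\ell\ge0$,
$$
\sup_{R>0}\ \liminf_n\ \sup_{|u|\le R}\mathbb E_u\,\ell\big(\sqrt{n/V_j}\,|\tilde\lambda-\lambda_j(C_u)|\big)\ge\mathbb E\ell(|Z|).
$$

Part (a) matches Theorem 2. Parts (a) and (b) do not use Gaussianity, and the errors need only a finite variance. For fixed $\sigma>0$, (S.2) allows $N$ to diverge arbitrarily slowly. The next theorem covers fixed $N$.

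**Theorem 4.** Let $N\ge2$ and $\sigma>0$ be fixed, and assume (G.1) and (M.1). The one-step estimator $\hat\lambda_j^*$ defined in Section 7.2 satisfies
$$
\sqrt{n/V_j}\,(\hat\lambda_j^*-\lambda_j)\to\mathcal N(0,1)\quad\text{in distribution.}
$$

## 5 $L^2$ convergence of eigenfunctions

If $\sigma=0$ and $a>4$, the sequence $\nu_N(k)$ is summable in $k$. The cutoff $K$ then needs no tuning.

**Theorem 5.** Let $\sigma=0$, $a>4$ and $K\ge n$, and assume (S.1). If $j\log^{3/2}(2j)\,\delta_n\to0$, then
$$
\|\hat\phi_j-\phi_j\|=O_p(j\delta_n),\qquad \hat\lambda_j/\lambda_j-1=O_p(\delta_n).
$$

Both rates are minimax by Theorem 2. The squared rate for the eigenfunction is
$$
\frac{j^2}n\quad\text{if }j\le N,\qquad\qquad \frac{j^2}{n}\Big(\frac jN\Big)^\omega\Big(\log\frac{ej}N\Big)^{2\iota}\quad\text{if }j>N.
$$
For trigonometric-type eigenfunctions, the bound of Zhou et al. (2022) reaches $j^2/n$ when $N\gtrsim\max(j^a,n^{1/4}j^{a-1})$.

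For bounded $N\ge2L+2$, Theorems 2 and 5 show that the number of consistently estimable eigenfunctions is $n^{1/(\omega+2)}$, up to logarithms. At a fixed positive noise level, Theorem 2 limits this number to order $n^{1/(2a+2)}$.

## 6 Proofs of theorems in Section 3

The function $v$ is symmetric and nondecreasing in each coordinate. A change of variables gives $v(sr)\le s^{a-1}v(r)$ for $s\ge1$. Hence $\nu_m\asymp\nu_N$ for $m\asymp N$, and
$$
\frac{\sigma^2}N\le\nu_N(k)\lesssim\frac{\sigma^2}N+N^{-a},\qquad \tau_k\le\tau_l\le(k/l)^a\tau_k\quad(1\le l\le k). \tag{4}
$$
In particular, $\tau_j\asymp\lambda_j+\sigma^2/N$ under (3).

Suppose that $F(r)=\{A+A'v(r\vee\epsilon)\}^{-1}$, with $A\ge0$, $A'>0$ and $0<\epsilon\le1$. The same properties give
$$
\int_{[0,1]^L}F\asymp\sum_sF(s)\,s_1\cdots s_L, \tag{5}
$$
where the sum runs over powers of two with $\epsilon\le s_1\le\dots\le s_L\le1$.

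Let $\rho_m(k)=1/J_m(k)-c_k$. We use the minimum norm formula
$$
q_T(f):=f_T^*\Sigma_0^{-1}f_T=\min\{\|u\|_a^2+|y|^2:\ u_T+\sigma y=f_T\}. \tag{6}
$$

**Lemma 1.** (a) The function $J_m(k)$ is nondecreasing in $m$, and $\mathbb E(\hat X\mid X)=\Pi X$. If $\|f\|_a<\infty$, then $\mathbb Eq_T(f)=\sum_k|f_k|^2J_m(k)$.

(b) For each $\epsilon>0$ there is $A_\epsilon$ such that, for all $m$ and $k$,
$$
\sigma^2/m\le\rho_m(k)\le(1+\epsilon)\sigma^2/m+A_\epsilon m^{-a}.
$$

**Lemma 2.** If $m\ge L+1$, then $1/J_m(k)\asymp\bar k^{-a}+\nu_m(\bar k)$ for all $k$.

Let $U(f,f')$ be the contribution of one curve to the average $\langle\hat Cf,f'\rangle$, and put
$$
\Gamma(f)=\sum_{|k|\le K}|f_k|^2\{c_k+\rho_m(k)/G\}.
$$

**Lemma 3.** (a) We have $\mathbb EU(f,f')=\langle C\Pi f,\Pi f'\rangle$ and $\mathbb EU(f,f')^2\lesssim\Gamma(f)\Gamma(f')$.

(b) Under (S.1) or (S.2), $\Gamma(f)\lesssim\tau_j(\|\Pi f\|^2+j^a\langle Cf,f\rangle)$.

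(c) Under (S.2), if $K/j\to\infty$, then $\operatorname{Var}U(\phi_j,\phi_j)$ has the expansion in Theorem 3(b).

### 6.1 Proof of Theorem 1

**Step 1: upper bounds.** The statistic $U=U(\phi_j,\phi_j)$ is a quadratic form $Y^\top A_TY$. Its mean under $C+tH$ is given by Lemma 3(a), so $\mathbb E\operatorname{tr}(A_TH_T)=\langle H\Pi\phi_j,\Pi\phi_j\rangle$. The score
$$
s_H=\tfrac12\{Y^\top\Omega H_T\Omega Y-\operatorname{tr}(\Omega H_T)\}
$$
has variance $I(H)$. The covariance formula for Gaussian quadratic forms gives
$$
\mathbb E(Us_H)=\langle H\Pi\phi_j,\Pi\phi_j\rangle. \tag{7}
$$
By Cauchy–Schwarz, $V_j\le\liminf_{K\to\infty}\operatorname{Var}U$. Lemma 3 now yields the upper bound in (a) with scheme (S.1), and that in (b) with scheme (S.2).

**Step 2: the lower bound in (b).** Take $H=\phi_j\otimes\phi_j$. Then $I(H)=\mathbb Eq^2/2$, where $q=(\phi_j)_T^\top\Omega(\phi_j)_T$. Let $Z_N=|(\phi_j)_T|^2/N$, which has mean one and variance at most $M^2/N$. Since $\Sigma\succeq\lambda_j(\phi_j)_T(\phi_j)_T^\top+\sigma^2\mathrm{Id}$,
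$$
q\le\frac{Z_N\vee1}{\lambda_j+\sigma^2/N},\qquad I(\phi_j\otimes\phi_j)\le\frac{(1+M/\sqrt N)^2}{2(\lambda_j+\sigma^2/N)^2}. \tag{8}
$$
Condition (3) forces $N\to\infty$, so (b) follows.

**Step 3: the lower bound in (a).** For $l\in\{j,j+1\}$ we construct an admissible $H$ with
$$
\langle H\phi_j,\phi_l\rangle\gtrsim1,\qquad I(H)\lesssim\tau_j^{-2},\qquad \|H\|\le2,\qquad \pm H\preceq\text{Const.}\,j^aC. \tag{9}
$$
The case $l=j$ proves (a). We make $H$ vanish near the diagonal, so that a single cluster of design points cannot detect it.

Let $\eta=1/(24M^4)$. Take a smooth $\chi:\mathbb T\to[0,1]$, compactly supported in $(0,1/2)$ and equal to one on $[\eta,1/2-\eta]$. For $x\in\mathbb T$, put
$$
f=\chi(\cdot-x)\phi_j,\qquad g=\chi(\cdot-x-\tfrac12)\phi_l,\qquad H=f\otimes g+g\otimes f .
$$
Multiplication by a smooth function is bounded in $\|\cdot\|_a$, so $\|f\|_a^2+\|g\|_a^2\lesssim j^a$. Since $f\otimes f\preceq\|f\|_a^2C_0$, the last two properties in (9) hold.

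Let $S=\phi_j\otimes\phi_l+\phi_l\otimes\phi_j$. The average of $\langle H\phi_j,\phi_l\rangle$ over $x$ is
$$
\tfrac12\iint\zeta(s-t)S(s,t)^2\,ds\,dt,\qquad \zeta(s-t)=\int\chi(s-x)\chi(t-x-\tfrac12)\,dx .
$$
Here $\zeta$ is even and nonnegative, and $\zeta(y)\ge|y|-2\eta$ for $|y|\le1/2$. Also $\iint S^2\ge2$ and $|S|\le2M^2$. The average is therefore at least $\eta(2-24\eta M^4)/2=\eta/2$. Fix an $x$ for which $\langle H\phi_j,\phi_l\rangle\ge\eta/2$, and rotate so that $x=0$.

By Cauchy–Schwarz and (A.1), $I(H)\le2M^2\mathbb E\{q_T(f)q_T(g)\}$. Let $T'$ consist of the points $2T_i$ with $T_i\in(0,1/2)$, and let $f^\circ(t)=f(t/2)$ on $[0,1)$. Choose a smooth $\tilde\chi$, compactly supported in $(0,1/2)$, that equals one on the support of $\chi$.

If $(u,y)$ is feasible in (6) for $(f^\circ,T')$, then $\tilde\chi(t)u(2t)$, with residuals $\tilde\chi(T_i)y_i$ and zero residuals on the other half circle, is feasible for $(f,T)$. Hence $q_T(f)\lesssim q_{T'}(f^\circ)$. The same argument applies to $g$ on the other half.

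Condition on which labels fall in each half. The two rescaled designs are then independent and uniform, with at most $N$ points each. We have $f_k^\circ=2f_{2k}$. By Lemmas 1 and 2 and (4), the conditional mean of $q_{T'}(f^\circ)$ is at most
$$
\sum_k|f_k^\circ|^2J_N(k)\lesssim\tau_j^{-1}\big(\|f\|^2+j^{-a}\|f\|_a^2\big)\lesssim\tau_j^{-1}.
$$
The same bound holds for $g$, which proves (9). ∎

### 6.2 Proof of Corollary 1

For $j>N$ we have $v(r\vee N/j)\gtrsim(N/j)^{a-1}$, so $j^a\nu_N(j)\gtrsim j/N$. Together with (4) and Theorem 1, this proves (a).

For (b), put $\epsilon=N/j$, $\beta=(a-1)/2$ and $p=\lfloor\beta\rfloor$. For ordered $s$, the integrand of $v(s)$ with respect to $dx/x$ is proportional to $x^{2(\beta-i)}$ on $[s_i,s_{i+1}]$, where $s_0=0$ and $s_{L+1}=1$.

If $\beta\notin\mathbb Z$, this gives $v(s)\asymp(s_1\cdots s_p)^2s_{p+1}^{2(\beta-p)}$. By (5),
$$
\int\frac{dr}{v(r\vee\epsilon)}\asymp\epsilon^{-p}\sum_{\epsilon\le s\le1}s^{1-2(\beta-p)}\asymp
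\begin{cases}\epsilon^{-p},&\beta-p<1/2,\\ \epsilon^{-p}\log(e/\epsilon),&\beta-p=1/2,\\ \epsilon^{-(2\beta-p-1)},&\beta-p>1/2.\end{cases}
$$
If $\beta=p$, then $L=p+1$ and $v(s)\asymp(s_1\cdots s_p)^2\log(es_{p+1}/s_p)$. The sum (5) is then of order $\epsilon^{-p}/\log(e/\epsilon)$. In all cases,
$$
\nu_N(j)\asymp N^{-a}(N/j)^\theta\{\log(ej/N)\}^{\iota},\qquad\theta=\beta-\operatorname{dist}(\beta,\mathbb Z). \tag{10}
$$
Since $2(a-\theta)=\omega$, part (b) follows. ∎

### 6.3 Proof of Theorem 2

Put $g_k=|\lambda_k-\lambda_j|$ for $k\ne j$, $g_j=\min_{k\ne j}g_k$, and $W=\sum_kg_k^{-1/2}\phi_k\otimes\phi_k$.

**Lemma 4.** Let $\Delta$ be compact and self-adjoint with $\kappa=\|W\Delta W\|\le1/4$, and put $z=\|W\Delta\phi_j\|$. The $j$th eigenpair $(\lambda',\phi')$ of $C+\Delta$, with $\langle\phi',\phi_j\rangle\ge0$, satisfies
$$
|\lambda'-\lambda_j-\langle\Delta\phi_j,\phi_j\rangle|\le2z^2,\qquad \sum_{k\ne j}g_k\langle\phi',\phi_k\rangle^2\le4z^2,
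$$
$$
\|\phi'-\phi_j\|\lesssim\|W^2\Delta\phi_j\|+\kappa g_j^{-1/2}z .
$$

Take $H$ from (9), and let $C'=C+tH$ with $t=c_1\min(\tau_j/\sqrt n,\,j^{-a-1})$. For small $c_1$ we have $C'\in\mathcal U$. The symmetrized Kullback–Leibler divergence between the two samples is
$$
\tfrac12nt^2\,\mathbb E\operatorname{tr}\{\Omega H_T(\Sigma+tH_T)^{-1}H_T\}\le2nt^2I(H)\lesssim c_1^2 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_1$.

Since $g_j\gtrsim j^{-a-1}$, Lemma 4 gives
$$
\lambda'-\lambda_j=t\{\langle H\phi_j,\phi_j\rangle+O(c_1)\},\qquad\|\phi'-\phi_j\|\lesssim c_1 .
$$
For $l=j$, this shows $|\lambda'-\lambda_j|\gtrsim t$. For $l=j+1$, use (G.1) and the identity
$$
(\lambda'-\lambda_{j+1})\langle\phi',\phi_{j+1}\rangle=t\langle H\phi',\phi_{j+1}\rangle
$$
to obtain $|\langle\phi',\phi_{j+1}\rangle|\gtrsim tj^{a+1}$. Le Cam's two-point bound proves both assertions. ∎

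## 7 Proofs of theorems in Sections 4 and 5

By (A.2), $g_k\gtrsim j^{-a-1}(1\vee|k-j|)$ for $j/2\le k\le2j$, and $g_k\gtrsim\lambda_k\vee\lambda_j$ otherwise. Consequently,
$$
\max_k\frac{\lambda_k}{g_k}\lesssim j,\qquad\sum_k\frac{\lambda_k}{g_k}\lesssim j\log(2j),\qquad\sum_k\frac{\lambda_k}{g_k^2}\lesssim j^{a+2}, \tag{11}
$$
$$
g_k^{-1}\lesssim j^a(1+\lambda_k/g_k),\qquad g_k^{-1}\lesssim j^a+j^{2a+1}\lambda_k . \tag{12}
$$

### 7.1 Proof of Theorem 3

Write $\hat C-C=E-D$, where $E=\hat C-\Pi C\Pi$. With $Q=\mathrm{Id}-\Pi$, we have $D=QC+CQ-QCQ$.

**Step 1: the bias term.** Let $b=(j/K)^a$, so that $jb\to0$. By (A.1), (11) and (12),
$$
\|QC^{1/2}\|^2\lesssim j^{-a}b,\qquad\|Q\phi_j\|^2\lesssim b,\qquad\|C^{1/2}W\|^2\lesssim j,\qquad\|QW\|^2\lesssim j^a .
$$
Applying these bounds to the three terms of $D$ gives
$$
\|WDW\|^2\lesssim jb,\qquad|\langle D\phi_j,\phi_j\rangle|+\|WD\phi_j\|^2\lesssim j^{-a}b . \tag{13}
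$$
The last bound is $o(\tau_j/\sqrt n)$ by (M.1).

**Step 2: the variance term.** Let $S=\sum_k\Gamma(\phi_k)/g_k$. Lemma 3(b), (11), (12) and $\sum_k\|\Pi\phi_k\|^2=2K+1$ give
$$
S\lesssim j^a\tau_j\{K+j\log(2j)\}=o(\sqrt n).
$$
By Lemma 3(a),
$$
\mathbb E\|WEW\|_{\rm HS}^2\lesssim S^2/n,\qquad\mathbb E\|WE\phi_j\|^2\lesssim\tau_jS/n . \tag{14}
$$
Lemma 4 therefore applies with $\kappa=o_p(1)$ and $z^2=o_p(\tau_j/\sqrt n)$. This proves (a), where the $\psi_i$ are copies of $\psi=U(\phi_j,\phi_j)-\mathbb EU(\phi_j,\phi_j)$. Lemma 3(c) gives (b). We also obtain
$$
\sum_{k\ne j}g_k\langle\hat\phi_j,\phi_k\rangle^2=o_p(\tau_j/\sqrt n). \tag{15}
$$

**Step 3: normality and optimality.** For $H=\phi_j\otimes\phi_j$, the score is $s_H=q(Z^2-1)/2$. Here $q$ is as in (8), and $Z$ is standard normal and independent of $T$. By (7), (8), part (b) and Theorem 1(b),
$$
\mathbb E(\psi-V_js_H)^2=\mathbb E\psi^2-2V_j\|\Pi\phi_j\|^4+V_j^2I(H)=o(V_j).
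$$
Thus $V_jI(H)\to1$, and $\psi$ may be replaced by $V_js_H$. Since $q\sqrt{V_j}$ is bounded by (8), Lyapunov's theorem gives the normal limit.

For one curve, the log-likelihood ratio of $C+tH$ to $C$ is
$$
\frac{tqZ^2}{2(1+tq)}-\frac12\log(1+tq).
$$
Take $t=u\sqrt{V_j/n}$, so that $|tq|=O(n^{-1/2})$. Taylor expansion shows that the sample log-likelihood ratio is $uZ_n-u^2/2+o_p(1)$, with $Z_n\to\mathcal N(0,1)$. Also $\lambda_j(C_u)=\lambda_j+t$ for large $n$, because $j\delta_n\to0$.

For experiments with this expansion, the local asymptotic minimax theorem bounds the limiting maximal risk of any estimator of $u$ from below by $\mathbb E\ell(|Z|)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This proves (c). ∎

### 7.2 Proof of Theorem 4

Constants in this subsection may depend on $N$ and $\sigma$. In particular, $\tau_j\asymp1$.

**Step 1: the efficient influence function.** Consider the square-integrable symmetric $N\times N$ matrix functions of $T$, with inner product $\mathbb E\operatorname{tr}(\mathbf H\mathbf H')$. Let $\mathbb H$ be the closed subspace of matrices with off-diagonal entries $H(T_l,T_{l'})$ and diagonal entries $d(T_l)$. Here $H\in L^2(\mathbb T^2)$ is symmetric and $d\in L^2(\mathbb T)$.

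The matrices $H_T$ with $H$ admissible are dense in $\mathbb H$. To see this, approximate $H$ and $d$ by continuous functions. Modify $H$ in a thin strip so that its diagonal is $d$, and then approximate uniformly by trigonometric polynomials.

The orthogonal projection $P$ onto $\mathbb H$ averages conditional expectations of entries, so it is bounded on $L^\infty$. The operator $\mathcal A\mathbf H=P(\Omega\mathbf H\Omega)/2$ is self-adjoint on $\mathbb H$, with spectrum in a fixed interval $[c,c']\subset(0,\infty)$.

Let $\mathbf F$ have zero diagonal and off-diagonal entries $\phi_j(T_l)\phi_j(T_{l'})/\{N(N-1)\}$. Put
$$
\mathbf B=\mathcal A^{-1}\mathbf F,\qquad\psi^*=\tfrac12\operatorname{tr}\{\Omega\mathbf B\Omega(YY^\top-\Sigma)\}.
$$
We have $\langle\mathbf F,H_T\rangle=\langle H\phi_j,\phi_j\rangle$ and $I(H)=\langle\mathcal AH_T,H_T\rangle$. By density,
$$
V_j=\langle\mathbf F,\mathcal A^{-1}\mathbf F\rangle=\mathbb E\psi^{*2}\asymp1 .
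$$

The operator $(\mathrm{Id}-\mathcal A/c')P$ has norm at most $1-c/c'$ on $L^2$ and is bounded on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^p$ is bounded away from one for some fixed $p>2$; this device is due to Meyers (1963). The Neumann series gives $\|\mathbf B\|_{L^p}\lesssim\|\mathbf F\|_{L^p}\lesssim1$. Hence $\psi^*$ satisfies Lyapunov's condition.

**Step 2: the estimator.** Split the curves into two halves. From the first half, compute the $j$th eigenfunction $\tilde\phi$ of (2) with $G=2$. The conclusion of Lemma 3(b) holds here by Lemma 1(b), so (15) applies. It gives
$$
\langle C\tilde\phi,\tilde\phi\rangle-\lambda_j=o_p(n^{-1/2}),\qquad\|\tilde\phi-\phi_j\|=o_p(1).
$$

From the same half, let $\tilde C$ be the positive part of (2) with cutoff $K'=\lceil n^{1/8}\rceil$ and corresponding projection $\Pi'$. Taking the positive part is a Hilbert–Schmidt contraction. Lemma 3(a) therefore gives
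$$
\|\tilde C-\Pi'C\Pi'\|_\infty\le(2K'+1)\|\tilde C-\Pi'C\Pi'\|_{\rm HS}=O_p(K'^2/\sqrt n).
$$
Moreover, $\sup_t\mathbb E\{X(t)-\Pi'X(t)\}^2\le M\sum_{|k|>K'}c_k\to0$. Hence $\|\tilde C-C\|_\infty=o_p(1)$.

Define $\tilde\psi$ as $\psi^*$ with $(\tilde C,\tilde\phi)$ in place of $(C,\phi_j)$. Add its average over the second half to $\langle\tilde C\tilde\phi,\tilde\phi\rangle$. Exchange the halves, and let $\hat\lambda_j^*$ be the mean of the two results.

Conditionally on the first half, the defining equation for $\tilde{\mathbf B}$ gives exactly
$$
\mathbb E\tilde\psi=\langle(C-\tilde C)\tilde\phi,\tilde\phi\rangle .
$$
Also $\tilde\Omega-\Omega\to0$ uniformly and $\tilde{\mathbf F}-\mathbf F\to0$ in $L^2$, both in probability. Hence $\tilde{\mathbf B}-\mathbf B\to0$ in $L^2$, and conditionally $\mathbb E(\tilde\psi-\psi^*)^2=o_p(1)$. It follows that
$$
\hat\lambda_j^*-\lambda_j=n^{-1}\sum_i\psi_i^*+o_p(n^{-1/2}),
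$$
and Step 1 completes the proof. ∎

### 7.3 Proof of Theorem 5

For $a>4$ we have $\theta>1$ in (10). Together with (4), this gives $\sum_{k>j}\tau_k\lesssim j\tau_j$. By Lemma 2 and (4),
$$
\Gamma(f)\lesssim j^a\tau_j\langle Cf,f\rangle+\Gamma'(f),\qquad\Gamma'(f)=\sum_{|k|>j}\tau_{|k|}|f_k|^2 .
$$
Here $\Gamma'(\phi_k)\le\tau_j$ and $\sum_k\Gamma'(\phi_k)\lesssim j\tau_j$. Splitting the sums at $k=2j$ and using (11), we obtain, for every $K$,
$$
S\lesssim j^{a+1}\tau_j\log(2j),\qquad\sum_k\Gamma(\phi_k)/g_k^2\lesssim j^{2a+2}\tau_j .
$$

Since $j=o(\sqrt n)$ and $K\ge n$, we have $b\lesssim n^{-2}$. Let $\Delta=\hat C-C$. By (13), (14) and Lemma 3(a),
$$
\kappa=O_p\{j\log(2j)\delta_n\},\qquad z^2=O_p\{j^{1-a}\log(2j)\delta_n^2\},\qquad\|W^2\Delta\phi_j\|=O_p(j\delta_n),
$$
and $\langle\Delta\phi_j,\phi_j\rangle=O_p(j^{-a}\delta_n)$. Thus
$$
\kappa g_j^{-1/2}z=O_p\{j^2\log^{3/2}(2j)\delta_n^2\}=o_p(j\delta_n),\qquad z^2=o_p(j^{-a}\delta_n).
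$$
Lemma 4 gives both assertions. ∎

## 8 Conclusion

The variance of pooled eigenvalue estimators combines measurement error with error caused by the random design. Under our assumptions, the second part can be removed asymptotically once $N/j\to\infty$, or once $N\to\infty$ at a fixed positive noise level. In the other regimes with $N\ge2L+2$, the order of what remains is given by $\nu_N(j)$.

We attain the exact bound under (3) and for fixed $N$ and $\sigma>0$. Elsewhere we attain only its order. We do not claim that the growth condition (M.1) is necessary. The construction uses periodicity, a uniform design and a known exponent $a$, and removing these restrictions is left open.

## Appendix: proofs of lemmas

We write $\mathbb E_0$ for expectation when $X$ is Gaussian with covariance $C_0$.

### Proof of Lemma 1

(a) Monotonicity in $m$ and the bound $q_T(f)\le\|f\|_a^2$ follow from (6). Rotating the design by $x$ leaves $\Sigma_0$ unchanged and multiplies $(e_k)_T^*\Sigma_0^{-1}(e_l)_T$ by $e_{l-k}(x)$. Therefore
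$$
\mathbb E\{(e_k)_T^*\Sigma_0^{-1}(e_l)_T\}=J_m(k)\mathbf 1\{k=l\}. \tag{16}
$$
This gives the formula for $\mathbb Eq_T(f)$. It also gives unbiasedness when $X$ is a trigonometric polynomial.

Let $w_k=\Sigma_0^{-1}(e_k)_T/J_m(k)$. The frequencies of $X$ above $R$ contribute to $w_k^*Y$ a term with second moment at most $M\sum_{|l|>R}c_l\mathbb E|w_k^*(e_l)_T|^2$. This tends to zero as $R\to\infty$, since the sum over all $l$ is at most $\mathbb Ew_k^*\Sigma_0w_k=1/J_m(k)$. Unbiasedness follows in general.

(b) For the lower bound, restrict $u$ in (6) to multiples of $e_k$.

For the upper bound, suppose that weights $w(T)$ satisfy $\mathbb Ew^*(e_k)_T=1$. Cauchy–Schwarz then gives $1/J_m(k)\le\mathbb E_0|w^*Y|^2$. Let $m=m_1+m_2$, and let $\tilde X$ be the best linear predictor under $C_0$ from the first $m_1$ observations. The statistic
$$
\tilde X_k+\frac1{m_2}\sum_{l>m_1}e_{-k}(T_l)\{Y_l-\tilde X(T_l)\}
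$$
has weights of this kind. Its second moment is at most $c_k+(\sigma^2+\mathbb E_0\|X-\tilde X\|^2)/m_2$.

Put $\bar\rho_m=\sup_k\rho_m(k)$. Then
$$
\mathbb E_0\|X-\tilde X\|^2=\sum_l\{c_l-c_l^2J_{m_1}(l)\}\le\sum_l\min(c_l,\bar\rho_{m_1})\lesssim\bar\rho_{m_1}^{\,1-1/a}.
$$
Young's inequality gives, for every $\eta>0$,
$$
\bar\rho_m\le\sigma^2/m_2+\eta\bar\rho_{m_1}+A'_\eta m_2^{-a}. \tag{17}
$$
We have $\bar\rho_1\le\sigma^2+\sum_lc_l$. Induction with $m_1=\lfloor m/2\rfloor$ and $\eta=3^{-a}/2$ yields $\bar\rho_m\lesssim\sigma^2/m+m^{-a}$.

For $\epsilon<1/4$ and $m\ge1/\epsilon$, apply (17) again with $m_1=\lceil\epsilon m\rceil$ and $\eta=\epsilon^{a+1}$. This proves the claim with $O(\epsilon)$ in place of $\epsilon$. Smaller $m$ are absorbed into $A_\epsilon$. ∎

### Proof of Lemma 2

Let $B\ge8$ be a large constant. For $\bar k\le Bm$, both sides are of order $\bar k^{-a}+\sigma^2/m$, by Lemma 1(b) and (4). By symmetry it remains to treat $k>Bm$. Put
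$$
\epsilon=m/k,\qquad F(r)=\{\sigma^2+m^{1-a}v(r\vee\epsilon)\}^{-1}.
$$
We must show that $\mathbb Eq_T(e_k)\asymp m\int F$.

Suppose that $x_0=T_i$ has neighbors $x_1,\dots,x_L$ at distances $d_1<\dots<d_L$. Put $D_p=d_p\vee k^{-1}$ and
$$
v_i(h)=h^{a-1}\prod_p\min(1,D_p/h)^2,\qquad\bar v_i=\int_0^{1/m}v_i(h)\,\frac{dh}h .
$$
Then $(\sigma^2+\bar v_i)^{-1}=F(r)$ with $r_p=\min(md_p,1)$. For powers of two $h\le1$, define
$$
\mathcal E_h(u;A)=h^{-a}\int_A\big(|u|^2+h^{2L+2}|u^{(L+1)}|^2\big),\qquad \mathcal E_h(u)=\mathcal E_h(u;\mathbb T).
$$
Since $\sum_hh^a/\{1+(2\pi|l|h)^{2L+2}\}\lesssim c_l$, Cauchy–Schwarz at each frequency gives
$$
\Big\|\sum_hu_h\Big\|_a^2\lesssim\sum_h\mathcal E_h(u_h). \tag{18}
$$

**Step 1: the upper bound.** In this step the $x_p$ are the nearest neighbors of $x_0$. Use a smooth partition of unity to write $e_k=\sum_{\alpha=1}^kf_\alpha$. Here $f_\alpha$ is supported in $A_\alpha=\{|t-\alpha/k|<1/k\}$, $\sum_\alpha|f_\alpha|=1$, and $\|f_\alpha^{(p)}\|_\infty\lesssim k^p$ for $p\le L+1$.

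Discard those $\alpha$ for which $A_\alpha$ contains no design point. For each other $\alpha$, let $x_0=T_i$ be the design point in $A_\alpha$ with the largest $\bar v_i$. We define $u_\alpha$ in three cases.

*Case 1: $\bar v_i\le\sigma^2$.* Put $u_\alpha=0$.

*Case 2: $\bar v_i>\sigma^2$ and $d_L<8/k$.* Put $u_\alpha=f_\alpha$, assigned to the scale $h\in[1/k,2/k)$. Its energy is $\lesssim k^{a-1}\lesssim1/\bar v_i$.

*Case 3: $\bar v_i>\sigma^2$ and $d_L\ge8/k$.* Consider the powers of two $h\in[4/k,\min(d_L,1/m)]$. Because $0<a-1<2L$, they satisfy $\sum_hv_i(h)\asymp\bar v_i$.

Let $P_h$ be the polynomial interpolating $f_\alpha$ at the at most $L$ design points in $(x_0-h,x_0+h)$. Put
$$
u_{\alpha,h}(t)=P_h(t)\,\chi\{(t-x_0)/h\},
$$
where $\chi$ is smooth, compactly supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Then $u_{\alpha,h}=f_\alpha$ at every design point.

To bound the divided difference $f_\alpha[x_0,\dots,x_p]$, let $x_0,\dots,x_s$ be those of its nodes within $4/k$ of $x_0$. The function $f_\alpha$ vanishes at the other nodes. The divided difference therefore equals that of $f_\alpha(t)/\prod_{s<l\le p}(t-x_l)$ at $x_0,\dots,x_s$. On the support of $f_\alpha$ we have $|t-x_l|\ge d_l/2\ge2/k$ for $l>s$. Bounding the $s$th derivative gives
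$$
|f_\alpha[x_0,\dots,x_p]|\lesssim(D_1\cdots D_p)^{-1}.
$$
Newton's interpolation formula now yields $h^{2s}\|u_{\alpha,h}^{(s)}\|_\infty^2\lesssim h^{a-1}/v_i(h)$ for all $s\le L+1$. Thus $\mathcal E_h(u_{\alpha,h})\lesssim1/v_i(h)$.

Let $u_\alpha$ be the convex combination of the $u_{\alpha,h}$ with weights proportional to $v_i(h)$. The energies of its terms sum to at most a constant times $1/\bar v_i$.

At each scale the supports have bounded overlap. Indeed, each support in Case 3 contains at most $L$ design points, so a given point is covered from at most $2L$ centers. Each center serves at most two values of $\alpha$.

Use $u=\sum_\alpha u_\alpha$ in (6). The difference $e_k-u$ is nonzero at a design point only if that point lies in an arc of Case 1, and then it has modulus at most one. By (18) and the choice of centers,
$$
q_T(e_k)\lesssim\sum_{i=1}^m(\sigma^2+\bar v_i)^{-1}.
$$
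On the event that exactly $p$ of the coordinates of $r$ are below one, those coordinates have joint sub-density at most $2^p$. Since $F$ is nonincreasing in each coordinate, $\mathbb EF(r)\lesssim\int F$. This proves the upper bound.

**Step 2: the lower bound.** Let $B_0\ge2$ be a large constant. Call $i$ good if the arc $A_i=[T_i,T_i+1/m]$ contains exactly $L$ other design points, and their offsets satisfy
$$
d_{p+1}\ge B_0d_p\quad(p<L),\qquad|1-e_k(d_1)|\ge1 .
$$
In this step these points serve as $x_1,\dots,x_L$. The good arcs cover each point at most $L+1$ times.

Let $\Lambda$ be the error of Lagrange extrapolation to $x_0$:
$$
\Lambda u=u(x_0)-\sum_{p=1}^Lb_pu(x_p),\qquad b_p=\prod_{l\ne p}\frac{d_l}{d_l-d_p}.
$$
Then $|\Lambda u|=|u[x_0,\dots,x_L]|\prod_pd_p$. For large $B_0$ we have $|b_1-1|+\sum_{p>1}|b_p|\le1/2$, so $|\Lambda e_k|\ge1/2$.

Suppose that $|u^{(p)}|\le Rh^{-p}$ on $A_i$ for $p\le L$. Induction on $t-s$ shows that
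$$
|u[x_s,\dots,x_t]|\lesssim R\prod_{p=s+1}^t(h\vee d_p)^{-1}.
$$
For the induction step, use the derivative bound if $d_t\le h$. Otherwise use the recursion for divided differences and $x_t-x_s\ge d_t/2$. For $h\le1/m$, the Sobolev inequality on subintervals of length $h$ allows $R^2\lesssim h^{a-1}\mathcal E_h(u;A_i)$. Hence
$$
|\Lambda u|^2\lesssim v_i(h)\,\mathcal E_h(u;A_i). \tag{19}
$$

Now let $(u,y)$ attain the minimum in (6) for $f=e_k$. Let $h_*$ be the power of two in $(1/(2m),1/m]$. Write $u=u_*+\sum_{h<h_*}u_h$, where $u_*$ contains the frequencies $|l|\le1/h_*$ and $u_h$ contains those with $1/(2h)<|l|\le1/h$. Put
$$
\mathcal E_*(A)=m^{a-2L}\int_A\big(|u_*^{(L)}|^2+m^{-2}|u_*^{(L+1)}|^2\big),\qquad\mu(A)=\mathcal E_*(A)+\sum_{h<h_*}\mathcal E_h(u_h;A).
$$
Since $2L\ge a$, Parseval's identity gives $\mu(\mathbb T)\lesssim\|u\|_a^2$.

Bounding $\sup_{A_i}|u_*^{(L)}|$ by the Sobolev inequality gives $|\Lambda u_*|^2\lesssim v_i(1/m)\mathcal E_*(A_i)$. With (19) and Cauchy–Schwarz, it follows that $|\Lambda u|^2\lesssim\bar v_i\mu(A_i)$. At the design points $e_k=u+\sigma y$, so
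$$
\tfrac14\le|\Lambda e_k|^2\lesssim(\sigma^2+\bar v_i)\Big\{\mu(A_i)+\sum_{T_l\in A_i}|y_l|^2\Big\}.
$$
Summing over the good indices gives $q_T(e_k)\gtrsim\sum_{i\ \rm good}(\sigma^2+\bar v_i)^{-1}$.

On the event that $A_i$ contains exactly $L$ other points, the ordered vector $r=md$ has density
$$
(m-1)\cdots(m-L)\,m^{-L}(1-1/m)^{m-1-L}\gtrsim1 .
$$
Thus $J_m(k)\gtrsim m\int_{\mathcal G}F$, where $\mathcal G$ is the set of good values of $r$.

It remains to compare $\int_{\mathcal G}F$ with $\int F$. Put $\eta=(2B_0)^{-L}/2$ and take $B\ge1/\eta$. To each $s$ in (5), attach the box $\prod_p[s_p',2s_p']$, where $s'_p=(2B_0)^p\min(s_p,\eta)$. The box lies in $[0,1]^L$, and its points satisfy $r_{p+1}\ge B_0r_p$. Since $s_1'\ge2\epsilon$, at least a third of it satisfies $|1-e^{2\pi ir_1/\epsilon}|\ge1$.

Finally, $s'_p\asymp s_p$. So the boxes have bounded overlap, and $F\asymp F(s)$ on the box attached to $s$. By (5), $\int_{\mathcal G}F\gtrsim\int F$. ∎

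### Proof of Lemma 3

For (a) we may assume $f=\Pi f$ and $f'=\Pi f'$. For one block, $\langle\hat X,f\rangle=w_f^\top Y$, where $w_f=\sum_kf_kw_k$. Given $X$, this has mean $\xi_f=\langle X,f\rangle$ and variance
$$
\gamma_f=\sigma^2\mathbb E|w_f|^2+\beta_f,\qquad\beta_f=\mathbb E\{(w_f^\top X_T-\xi_f)^2\mid X\}.
$$
The first term is omitted if $\sigma=0$. By (16), $\mathbb E_0\gamma_f=\sum_k|f_k|^2\rho_m(k)$. Minkowski's inequality, (A.3) and (A.1) give $(\mathbb E\beta_f^2)^{1/2}\le M^{3/2}\mathbb E_0\beta_f$. Therefore
$$
\{\mathbb E(\xi_f^2+\gamma_f/G)^2\}^{1/2}\lesssim\Gamma(f).
$$

The blocks are independent given $X$. This gives the mean of $U$, and Hoeffding's decomposition gives
$$
\mathbb E\{U(f,f')^2\mid X\}\lesssim(\xi_f^2+\gamma_f/G)(\xi_{f'}^2+\gamma_{f'}/G).
$$
Cauchy–Schwarz proves (a).

Under (S.1), Lemma 2 and (4) give $c_k+\rho_m(k)/G\lesssim\tau_j(1+j^ac_k)$. Under (S.2), the same bound follows from Lemma 1(b). Together with (A.1), this proves (b).

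For (c), take $f=\Pi\phi_j$. Hoeffding's decomposition gives exactly
$$
\operatorname{Var}U(f,f)=\operatorname{Var}(\xi_f^2)+\frac{4\,\mathbb E(\xi_f^2\gamma_f)}G+\frac{2\,\mathbb E\gamma_f^2}{G(G-1)} . \tag{20}
$$
Since $\mathbb Ew_f^\top f_T=\|f\|^2$, Cauchy–Schwarz gives $\mathbb E|w_f|^2\ge\|f\|^2/m$. Hence
$$
\gamma_f-\sigma^2\|f\|^2/m=\sigma^2\big(\mathbb E|w_f|^2-\|f\|^2/m\big)+\beta_f
$$
is a sum of two nonnegative terms. Its $\mathbb E_0$-mean is at most $\bar\rho_m-\sigma^2/m$. Its root mean square under the true law is therefore at most a constant times this bound.

By Lemma 1(b) and (S.2), $\gamma_f/G=\sigma^2/N+o(\tau_j)$ in root mean square, because $\|f\|\to1$ and $mG/N\to1$. Also $\{\mathbb E(\xi_f-\xi_j)^4\}^{1/2}\lesssim K^{-a}=o(\lambda_j)$. Substitution in (20) proves (c). ∎

### Proof of Lemma 4

We have $\pm\Delta\preceq\kappa W^{-2}$. The min–max principle, applied to the spans of $\{\phi_k\}_{k\le j}$ and $\{\phi_k\}_{k\ge j}$, gives $|\lambda'-\lambda_j|\le\kappa g_j$.

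Write $\phi'=\alpha\phi_j+Wy$ with $y\perp\phi_j$, and let $P$ project onto $\phi_j^\perp$. The eigenvalue equation gives
$$
(R+R')y=\alpha PW\Delta\phi_j,\qquad R=W(\lambda_j-C)W,\qquad R'=PW(\lambda'-\lambda_j-\Delta)W .
$$
On $\phi_j^\perp$, the operator $R$ is diagonal with entries $\pm1$, and $\|R'\|\le2\kappa\le1/2$. Thus $\alpha\ne0$, and
$$
\|y\|\le2\alpha z,\qquad\|y-\alpha RPW\Delta\phi_j\|\le4\kappa z .
$$
The first assertion follows from $\alpha(\lambda'-\lambda_j)=\alpha\langle\Delta\phi_j,\phi_j\rangle+\langle y,W\Delta\phi_j\rangle$. The second is the bound on $\|y\|^2$. The third follows from $\|\phi'-\phi_j\|\le\sqrt2\|Wy\|$ and $\|W\|=g_j^{-1/2}$. ∎

## References

Batenkov, D., L. Demanet, G. Goldman, and Y. Yomdin (2020). Conditioning of partial nonuniform Fourier matrices with clustered nodes. *SIAM Journal on Matrix Analysis and Applications* 41, 199–220.

Bourarach, N., F. Picard, V. Rivoirard, and A. Roche (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

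Cai, L., W. Li, and Q. Hu (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Chang, X. and Q. Hu (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* 35, 70–91.

Hall, P., H.-G. Müller, and J.-L. Wang (2006). Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics* 34, 1493–1517.

Holzmann, H. and K. Wilk (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Hsing, T. and R. Eubank (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Wiley.

Jirak, M. and M. Wahl (2023). Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics* 412, 108808.

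Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49, 385–403.

Li, Y. and T. Hsing (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *The Annals of Statistics* 38, 3321–3351.

Loh, W.-L. (2015). Estimating the smoothness of a Gaussian random field from irregularly spaced data via higher-order quadratic variations. *The Annals of Statistics* 43, 2766–2794.

Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. *IEEE Transactions on Information Theory* 24, 173–183.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa* 17, 189–206.

Oates, C. J., M. Girolami, and N. Chopin (2017). Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society, Series B* 79, 695–718.

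Paul, D. and J. Peng (2009). Consistency of restricted maximum likelihood estimators of principal components. *The Annals of Statistics* 37, 1229–1271.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics* 14, 1139–1151.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

Wang, N., R. J. Carroll, and X. Lin (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *Journal of the American Statistical Association* 100, 147–157.

Yan, S. and F. Yao (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* 100, 577–590.

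Zhang, J.-T. and J. Chen (2007). Statistical inferences for functional data. *The Annals of Statistics* 35, 1052–1079.

Zhang, X. and J.-L. Wang (2016). From sparse to dense functional data and beyond. *The Annals of Statistics* 44, 2281–2321.

Zhou, H., D. Wei, and F. Yao (2022). Theory in functional principal components of discretely observed data. arXiv:2209.08768, version of December 2022.
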